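# Constrained No-Internal-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker must keep the empirical frequency of his actions in a polytope $P$. Du and Lehrer showed that he can do so and have no external regret. We ask whether he can also have no internal regret, when only those replacements of actions that respect the constraints are counted. We show that this is possible for all payoffs if and only if every edge of $P$ lies in an edge of the simplex. In that case the regret vanishes at the rate $T^{-1/2}$. In every other case, for instance with three actions and a single cap, it cannot be made to vanish.

The same condition governs games in which each of $N$ players must keep his own frequencies in $P$. If it holds, uncoupled dynamics reach an approximate constrained correlated equilibrium in $O(\log N)$ rounds. If it fails, then already at constant accuracy they need $2^{\Omega(N)}$ rounds, and computing such an equilibrium is PPAD-complete.

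**JEL classification.** C61, C72, C73, D83

**Keywords.** internal regret, constrained no-regret, correlated equilibrium, uncoupled dynamics, PPAD

## 1 Introduction

In a dynamic decision problem, a decision maker (DM) repeatedly chooses an action while an adversary chooses a state. The DM has no *external* regret if no stationary strategy would have done better. He has no *internal* regret if no systematic replacement of his actions by other actions would have done better. The second property is the one that leads play to correlated equilibrium [8, 11].

Du and Lehrer [7] require the empirical frequency of the DM's actions to satisfy linear constraints. A trader, for example, may be allowed to rebalance in at most half of the periods. They construct a strategy that obeys the constraints after a fixed grace period and has no regret relative to the legal stationary strategies. They mention correlated equilibrium as a motivation, but their guarantee concerns external regret only.

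We ask what becomes of internal regret in their model. The DM should not regret a replacement that would have made his frequencies illegal. He should regret a profitable replacement that would have kept them legal. Which constraints allow him to avoid all regret of this kind?

The constraints are known, convex and beyond the adversary's influence, so one might expect that all of them do. In fact only three kinds of legal sets do: a single point, a face of the simplex, and an interval of mixtures of two actions. Among the legal sets of [7], which have non-empty interior, internal regret can be avoided exactly when there are at most two actions or the constraints are vacuous.

An adversarial impossibility does not by itself prevent players from learning an equilibrium together. Our second result shows that, for every other legal set, they cannot do so efficiently. Teams of constrained players can be made to reveal the *expectation* of any bounded signal through their realized actions. This lets a constrained correlated equilibrium encode a Nash equilibrium or a Brouwer fixed point.

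### 1.1 Related literature

Mannor *et al.* [13] studied regret under long-run cost constraints. They showed that the best feasible stationary strategy may be an unattainable benchmark when costs depend on the adversary's moves. Our lower bound borrows their idea of a two-phase adversary. Their obstruction is absent here, since that benchmark is attainable [7].

Our equilibrium concept is the constrained correlated equilibrium of Bernasconi *et al.* [5], specialized to costs that depend only on a player's own action. They give learning dynamics when the set of permitted deviations does not depend on the distribution of play. This covers the *coarse* version of our equilibrium. It does not cover ours, because the legality of a replacement depends on the frequencies to which it is applied.

Bernasconi *et al.* [4] prove PPAD-completeness for general constraints. Their reduction uses constraints that tie different players together, and it needs inverse-polynomial accuracy. They ask whether hardness holds at constant accuracy with a constant number of actions and constraints per player. Theorem 2 gives such hardness for correlated (not coarse) equilibrium, with no coupling of the constraints.

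Computing a correlated equilibrium is also known to become hard when conditions on the value of the recommendations are added to its definition. See Anagnostides and Zheng [3], who also prove an exponential lower bound for learning, and Anagnostides *et al.* [2]. We impose no such condition. Hardness for games on polytopes [1] concerns strategy sets of growing dimension, whereas our polytope is fixed.

The exchange inequality of Section 3 is the two-cycle case of cyclical monotonicity (Rochet [14]). Lin and Liu [12] observed, in a model of persuasion, that deviations which preserve a marginal distribution can rule out informative signals. The passage from communication bounds to uncoupled dynamics follows Hart and Mansour [10].

### 1.2 The structure of the paper

Section 2 presents the model and an example. Section 3 develops the inequality on which both lower bounds rest. Section 4 states and proves the main theorems. Section 5 concludes. The proofs of the lemmas and of Proposition 1 are in the Appendix.

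## 2 The Model

### 2.1 A dynamic decision problem

A *dynamic decision problem* consists of a finite action set $A$, a finite state set $B$ and a payoff function $f:A\times B\to[0,1]$. In round $t$ the DM and the adversary simultaneously choose $a_t$ and $b_t$, having observed the past. Let $\bar a^T\in\Delta(A)$ be the empirical frequency of $a_1,\dots,a_T$.

The *legal set* is a non-empty polytope $P\subseteq\Delta(A)$, and a history is *legal* if $\bar a^T\in P$. A strategy is *legal after a grace period* if there is a deterministic $T_0$ such that $\bar a^T\in P$ surely for all $T\ge T_0$. Such a strategy pays the penalties of [7] only finitely often. On $\mathbb R^A$ we write $\|\cdot\|$ for the $\ell_1$ norm, $d$ for the corresponding distance, and $e_i$ for the unit vectors.

#### 2.1.1 Constrained internal regret

Consider a random pair $(a,U)$, where $a\in A$ is an action with law $x$ and $U\in\mathbb R^A$ is a payoff vector. A *swap* is a stochastic matrix $\phi$, which replaces action $i$ by action $j$ with probability $\phi_{ij}$. Its gain is
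$$\operatorname{gain}(\phi)=\mathbb E\Big[\sum_j\phi_{aj}U_j-U_a\Big].$$

**Definition 1.** A swap is *admissible* if $x\phi\in P$. The *constrained internal regret* $R$ of $(a,U)$ is the largest gain of an admissible swap. The *gap* of $(a,U)$ is $\max\{R,\,d(x,P)\}$.

A constant swap, all of whose rows equal some $p\in P$, is always admissible. Thus $R$ is at least the external regret of [7], with the sign convention that positive regret is bad.

For a history of length $T$, let $\operatorname{gap}_T$ be the gap of $(a_t,f(\cdot,b_t))$ with $t$ uniform on $\{1,\dots,T\}$. A small gap requires only approximate legality at time $T$, which makes our lower bounds stronger.

#### 2.1.2 Constrained correlated equilibrium

A *$P$-game* is a finite game with payoffs in $[0,1]$ in which every player has action set $A$ and legal set $P$. A distribution over action profiles gives each player a pair $(a,U)$, where $U_j$ is his payoff from action $j$ against the others' actions.

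**Definition 2.** The distribution is a *constrained correlated $\varepsilon$-equilibrium* if every player's gap is at most $\varepsilon$.

Dynamics in the repeated game are *uncoupled* if each player's strategy depends only on his own payoff function and on the past action profiles.

### 2.2 An illustrative example

Let $A=\{1,2,3\}$, and suppose that action 1 may be played at most half of the time. The payoffs, in tenths, are $(2,0,1)$ in state $\alpha$ and $(10,3,0)$ in state $\beta$. The adversary plays $\alpha$ for $T$ rounds and then $\beta$ for $T$ rounds. We ignore rounding.

To have no regret at time $T$, the DM must play with frequencies $(\frac12,0,\frac12)$. Action 1 is dominant, so he must exhaust its quota in the second phase too. There are now two possibilities.

- He never plays action 2. Then he regrets not replacing action 3 by action 2.
- He sometimes plays action 2. The advantage of action 1 over action 2 is then 7 in the rounds where he played 2, and on average 4.5 in the rounds where he played 1. He regrets not exchanging equal amounts of the two actions, which would have left his frequencies unchanged.

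## 3 Exchanges and information

**Definition 3.** The polytope $P$ is *elementary* if each of its edges lies in an edge of $\Delta(A)$. A segment counts as its own edge.

If an elementary polytope has dimension at least two, each of its vertices lies on two different edges of the simplex and is therefore a pure action. Hence the elementary polytopes are the points, the subsegments of edges of $\Delta(A)$, and the faces of $\Delta(A)$.

For a random action $a$ with law $x$ and a real random variable $Y$, put
$$D_{ij}(Y)=x_j\mathbb E[Y\mathbb 1_{a=i}]-x_i\mathbb E[Y\mathbb 1_{a=j}],\qquad I(Y)=\sum_{i<j}|D_{ij}(Y)|.$$
The quantity $I(Y)$ measures how much the action reveals about the mean of $Y$. Each $D_{ij}$ is linear, vanishes on constants, and satisfies $|D_{ij}(Y)|\le\mathbb E|Y|$. For every $v\in\mathbb R^A$,
$$\operatorname{Cov}(v_a,Y)=\sum_{i<j}(v_i-v_j)D_{ij}(Y),\qquad\text{so}\quad|\operatorname{Cov}(v_a,Y)|\le2\|v\|_\infty I(Y).\tag{1}$$

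The *exchange* of $i$ and $j$ is the swap that replaces $i$ by $j$ with probability $x_j$, and $j$ by $i$ with probability $x_i$. It preserves $x$, and its gain is $-D_{ij}(U_i-U_j)$. Our lower bounds rest on constant swaps and exchanges. Call $(a,U)$ *$\eta$-stable* if
$$p\cdot\mathbb EU\le\mathbb EU_a+\eta\quad(p\in P),\qquad D_{ij}(U_i-U_j)\ge-\eta\quad(i,j\in A).\tag{2}$$

**Lemma 1.** *Suppose that $U'\in[0,1]^A$ and $(a,U')$ has gap at most $\varepsilon$. Suppose that $|U_j-(LU'_j+L')|\le\kappa$ for all $j$, where $L>0$ and $L'$ are constants. Then $(a,U)$ is $2(L\varepsilon+\kappa)$-stable.*

For the rest of this section $P$ is not elementary. Fix an edge $J=[x^0,x^1]$ of $P$ that lies in no edge of the simplex.

**Lemma 2.** *There are $c,\theta,w\in\mathbb R^A$ and $\rho_0>0$ with the following properties.*

*(i) $c\cdot x^0=c\cdot x^1=0$, and $c\cdot x\le-d(x,J)$ for $x\in P$.*

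*(ii) $\theta\cdot x^0=0$, $\theta\cdot x^1=1$ and $w\cdot x^0=w\cdot x^1=0$.*

*(iii) If $d(x,J)\le\rho_0$, then $I(Y)\le\sum_{i<j}|w_i-w_j|\,|D_{ij}(Y)|$ for every $Y$.*

*If $P$ is rational, the three vectors can be chosen rational.*

The vector $c$ pushes the frequency toward $J$, and $\theta$ reads its position along $J$. The next lemma shows that the single statistic $w_a$ controls everything the action reveals about the mean of a payoff shock.

**Lemma 3.** *There is a constant $C_0\ge1$, depending only on $P$, with the following property. Let*
$$U=Mc+\xi w+\zeta\theta,$$
*where $M>0$ is a constant and $\xi,\zeta$ are real random variables. Suppose that $(a,U)$ is $\eta$-stable and $Md(x,P)\le\eta$. Then for every $\tau\in[0,1]$,*
$$\tau\,\mathbb E\zeta+Md(x,J)\le\mathbb E[\xi w_a]+\mathbb E[\zeta\theta_a]+C_0\eta.\tag{3}$$
*If moreover $d(x,J)\le\rho_0$, then*
$$I(\xi)\le\operatorname{Cov}(w_a,\xi)+C_0\big(I(\zeta)+\eta\big).\tag{4}$$

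## 4 Existence of a constrained no-internal-regret strategy

We prove two theorems, one for a single DM and one for games.

**Theorem 1.**

*(i) Let $P$ be elementary. There is a constant $C$, depending only on $P$, such that in every dynamic decision problem the DM has a strategy that guarantees, against every adversary,*
$$\big(\mathbb E\operatorname{gap}_T^{\,q}\big)^{1/q}\le C\sqrt{q/T}\qquad\text{for all }T,q\ge1.$$
*If $P$ is not a single point, this strategy is legal after a grace period.*

*(ii) Let $P$ be non-elementary. There are a dynamic decision problem with three states and a constant $\gamma>0$ such that every strategy satisfies $\limsup_T\mathbb E\operatorname{gap}_T\ge\gamma$ against some fixed sequence of states. Moreover, for every sufficiently large $T$, even a strategy designed for horizon $T$ has $\mathbb E\operatorname{gap}_T\ge\gamma$ against a sequence that changes state at most once.*

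**Theorem 2.**

*(i) Let $P$ be elementary. There are uncoupled dynamics and a constant $C$ such that, in every $N$-player $P$-game and for every $T\ge C\varepsilon^{-2}\log(3N)$, the empirical distribution of play at time $T$ is a constrained correlated $\varepsilon$-equilibrium with probability at least $2/3$.*

*(ii) Let $P$ be non-elementary. There is a constant $\varepsilon>0$ for which the following hold.*

- *(a) If uncoupled dynamics achieve the conclusion of (i) at time $T$ in every $N$-player $P$-game, then $T\ge2^{\Omega(N)}$.*
- *(b) If $P$ is rational, it is PPAD-complete to find a constrained correlated $\varepsilon$-equilibrium, given as an explicit mixture of product distributions, in a polymatrix $P$-game of bounded degree.*

In a polymatrix game, a player's payoff is a sum of two-player interactions with his neighbors in a graph.

### 4.1 The main idea of the proofs

With two actions, the DM spends unused quota as soon as it becomes attractive. He then either does as well as the better pure action or has exhausted its quota. In both cases no admissible swap helps. This strategy sometimes uses mixed actions outside $P$, so it exploits the fact that the constraints apply only to cumulative frequencies.

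For the lower bounds, (4) says that if $w_a$ is not positively correlated with the shock $\xi$, then the action reveals almost nothing about $\xi$. By (3), the DM must then best respond to the *average* payoff. An adversary can arrange the sign of this correlation after the first phase. The DM's early play would then have to be a best response to an average that he did not yet know. In a game, congestion within a team has the same effect on the correlation.

### 4.2 The proof of Theorem 1

**Part (i).** Write $Z=\mathcal O(\sqrt T)$ if $(\mathbb E|Z|^q)^{1/q}\le C\sqrt{qT}$ for all $q\ge1$, where $C$ depends only on $P$. By the maximal Azuma–Hoeffding inequality, the largest absolute value up to time $T$ of a centered martingale with bounded increments is $\mathcal O(\sqrt T)$.

*A point.* If $P=\{p\}$, play $p$ independently in every round. The sums
$$\sum_{t\le T}(\mathbb 1_{a_t=i}-p_i)\qquad\text{and}\qquad\sum_{t\le T}(\mathbb 1_{a_t=i}-p_i)f(j,b_t)$$
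are martingales. Hence $\|\bar a^T-p\|=\mathcal O(\sqrt T)/T$, and the gain of $\phi$ equals $(p\phi-p)\cdot\mathbb EU$ up to an error of the same order, uniformly in $\phi$. An admissible swap has $\bar a^T\phi=p$, so $\|p\phi-p\|\le\|p-\bar a^T\|$. This gives the bound.

*A face.* Use the algorithm of Blum and Mansour [6], with the doubling trick, on the actions of the face. Its mixed actions satisfy $\sum_{t\le T}(p_t\phi-p_t)\cdot f(\cdot,b_t)\le C\sqrt T$ for every state sequence and every swap within the face. An admissible swap maps every played action into the face. The martingales above, with $p_t$ in place of $p$, transfer the bound to the realized actions.

*An interval.* Name the two actions 0 and 1. Legality means that the frequency of action 1 lies in $[l,h]$, where $l<h$. Put $v_t=f(1,b_t)-f(0,b_t)$ and $V_t=\sum_{s\le t}v_s$. We define probabilities $p_t$ of action 1 recursively, with partial sums $S_t$:
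$$K_t=[0,1]\cap[\,lt-S_{t-1},\ ht-S_{t-1}\,],\qquad\Psi_t(p)=pV_{t-1}-\tfrac{\sqrt t}{2}p^2,\qquad p_t=\arg\max_{K_t}\Psi_t.$$
By induction, $[l,h]\subseteq K_t$ and $lt\le S_t\le ht$. This is the familiar regularized leader, on a feasible interval that moves with the unused quota.

Although the interval moves, we have
$$\Psi_t'(p_t)(p_{t+1}-p_t)\le0.\tag{5}$$
Indeed, if $\Psi_t'(p_t)>0$, then $p_t=\max K_t$. So either $p_t=1$, or $S_t=ht$ and therefore $p_{t+1}\le h\le p_t$. The case of a negative derivative is symmetric.

With $u=p_{t+1}-p_t$, inequality (5) gives
$$\begin{aligned}\Psi_{t+1}(p_{t+1})&\le\Psi_t(p_{t+1})+p_{t+1}v_t\\&\le\Psi_t(p_t)+p_tv_t+uv_t-\tfrac{\sqrt t}{2}u^2\le\Psi_t(p_t)+p_tv_t+\tfrac1{2\sqrt t}.\end{aligned}$$
Summing, and using $\Psi_1\le0$, we obtain
$$\sum_{t\le T}p_tv_t\ge pV_T-2\sqrt T\qquad\text{for every }p\in K_{T+1}.\tag{6}$$

We now specify the actions. In each round draw $\tilde a_t\in\{0,1\}$ with conditional mean $p_t$. Let $T_0=\lceil4/(h-l)\rceil$. In the first $T_0$ rounds play a fixed sequence that is legal at time $T_0$. Afterwards play $\tilde a_t$ unless this makes the history illegal, and in that case play the other action.

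**Lemma 4.** *This strategy is legal at all times $T\ge T_0$. The number of rounds $t\le T$ with $a_t\ne\tilde a_t$ is $\mathcal O(\sqrt T)$.*

Let $n_T=\sum_{t\le T}a_t$ and $H=\sum_{t\le T}a_tv_t$. By Lemma 4 and the martingale bound,
$$Z:=2\sqrt T+1+|n_T-S_T|+\Big|H-\sum_{t\le T}p_tv_t\Big|=\mathcal O(\sqrt T).$$
Take an admissible swap, with $\alpha=\phi_{01}$ and $\beta=\phi_{10}$. It acts on frequencies by the 1-Lipschitz map $\varphi(p)=p+\alpha(1-p)-\beta p$. By (6), for every $p\in K_{T+1}$,
$$T\operatorname{gain}(\phi)=\alpha(V_T-H)-\beta H\le(\varphi(p)-p)V_T+2Z.\tag{7}$$

Suppose that $V_T\ge0$. If $1\in K_{T+1}$, take $p=1$, and the right side of (7) is at most $2Z$. Otherwise $hT-1<S_T\le hT$, so $|n_T/T-h|\le Z/T$. Admissibility then gives $\varphi(h)\le h+Z/T$. With $p=h$, the right side of (7) is at most $3Z$. If $V_T<0$, use $0$ and $l$ in the same way. This proves (i).

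**Part (ii).** Take the vectors of Lemma 2, and put $\delta=1/(2C_0)$ and $\rho=1/(24\|\theta\|_\infty)$. The states are $b\in\{-1,0,1\}$, with payoff vectors
$$U^b=Mc+bw+\delta(|b|-\rho)\theta.$$
Thus $\xi=b$ and $\zeta=\delta(|b|-\rho)$. Here $M$ is a large constant, and the constants in $O(\cdot)$ do not depend on it. The payoffs have range $O(M)$, and $f$ is obtained by rescaling them affinely into $[0,1]$.

For $T\ge1/\rho$, let the second phase consist of the last $mT=\lceil2\rho T\rceil$ rounds, so that $2\rho\le m\le3\rho$. The state is 0 in the first phase. Let $z$ be the DM's frequency in that phase. Put $\sigma(z)=0$ if $\theta\cdot z\ge\frac12$. Otherwise choose $\sigma(z)\in\{-1,1\}$ with $\sigma(z)\,w\cdot z\ge0$.

We claim that if the state in the second phase is $\sigma=\sigma(z)$, then $\operatorname{gap}_T>M^{-2}$, whatever the DM does. Suppose not, and let $x=\bar a^T$. By Lemma 1, Lemma 3 applies with $\eta=O(1/M)$. Inequality (3) with $\tau=0$ gives $d(x,J)=O(1/M)$. Hence $|w\cdot x|=O(1/M)$, and (4) holds when $M$ is large.

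*Case $\sigma=0$.* Here $\xi=0$ and $\zeta=-\delta\rho$, so (3) with $\tau=0$ gives $\theta\cdot x\le O(1/M)$. But $\theta\cdot x\ge\theta\cdot z-2m\|\theta\|_\infty\ge\frac14$, a contradiction for large $M$.

*Case $\sigma=\pm1$.* For every vector $v$,
$$\operatorname{Cov}(v_a,\xi)=\sigma(1-m)\,v\cdot(x-z).\tag{8}$$
By the choice of $\sigma$, we have $\operatorname{Cov}(w_a,\xi)\le O(1/M)$. Since $I(\zeta)=\delta I(\xi)$, inequality (4) gives $I(\xi)=O(1/M)$. By (1) and (8), both $\theta\cdot(x-z)$ and $\operatorname{Cov}(\theta_a,\zeta)$ are $O(1/M)$. Now (3) with $\tau=1$ yields
$$(1-\theta\cdot x)\,\mathbb E\zeta\le O(1/M).$$
But $\mathbb E\zeta\ge\delta\rho$ and $1-\theta\cdot x\ge\frac12-O(1/M)$. This is again a contradiction, and the claim follows.

Fix a suitable $M$. The law of $z$ does not depend on the state in the second phase, and some value of $\sigma(z)$ has probability at least $1/3$. Against the corresponding fixed sequence, $\mathbb E\operatorname{gap}_T\ge M^{-2}/3$.

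For a given action sequence, altering the first $S$ states changes $\operatorname{gap}_T$ by at most $2S/T$. The same argument therefore extends any finite state sequence to a longer one at whose end $\mathbb E\operatorname{gap}_T\ge M^{-2}/4$. Repeating this extension proves (ii) with $\gamma=M^{-2}/4$. □

### 4.3 The proof of Theorem 2

**Part (i).** Let each player use the strategy of Theorem 1(i), treating the others as the adversary. Markov's inequality with $q=\log(3N)$ shows that his gap exceeds $eC\sqrt{q/T}$ with probability at most $1/(3N)$. A union bound completes the proof.

**Part (ii).** Let $s=(s_1,\dots,s_n)$ be defined on $[-\|\theta\|_\infty,\|\theta\|_\infty]^n$, a box that contains $[0,1]^n$. Suppose that each $s_r$ is bounded in absolute value by $\Lambda$ and is $\Lambda$-Lipschitz in the $r$-th variable. Let $1/\delta$ be a large integer. Constants in $O(\cdot)$ now depend only on $P$ and $\Lambda$.

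We build a $P$-game $\Gamma(s,\delta)$ with $n$ teams of $\delta^{-4}$ players each. Given an action profile, let $W_r$ and $\Theta_r$ be the averages of $w_a$ and $\theta_a$ over the members of team $r$. Put
$$Y_r=s_r(\Theta)-\delta^{-2}W_r,\qquad U^r=\delta^{-5}c+(Y_r+\Theta_r)\,w+\delta Y_r\,\theta.\tag{9}$$
A member of team $r$ who plays $a$ receives $U^r_a$. The payoffs have range $O(\delta^{-5})$. We rescale them into $[0,1]$ by an affine map that depends only on $P$, $\Lambda$ and $\delta$.

**Lemma 5.** *Consider a constrained correlated $\delta^7$-equilibrium of $\Gamma(s,\delta)$. Let $y_r$ be the point of $[0,1]$ nearest to $\mathbb E\Theta_r$. Then for every $r$ and every $\tau\in[0,1]$,*
$$\mathbb E(\Theta_r-y_r)^2=O(\delta),\qquad(\tau-y_r)\,\mathbb Es_r(\Theta)\le O(\delta).\tag{10}$$

Thus each team's average is almost deterministic and is an approximate best reply to its expected input. The errors do not depend on $n$.

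*Proof of (a).* Let $|\cdot|_2$ denote the root-mean-square norm. We use the following result of Ganor, Karthik and Pálvölgyi [9, Corollary 1.3].

> There are constants $\lambda,\varepsilon_1>0$ with the following property. Let $n$ be even, and let two parties hold $\lambda$-Lipschitz maps $F',F'':[0,1]^n\to[0,1]^{n/2}$, one each. Put $F=(F',F'')$. The randomized communication complexity of finding $y\in[0,1]^n$ with $|F(y)-y|_2\le\varepsilon_1$ is $2^{\Omega(n)}$.

The map $F$ is $\lambda$-Lipschitz between spaces of equal dimension, so each of its coordinates is $\lambda$-Lipschitz in each variable. Let $\pi$ be the projection onto $[0,1]^n$, and take $s(\Theta)=F(\pi\Theta)-\Theta$. The corresponding $\Lambda$ is independent of $n$.

Apply (10) with $\tau=\mathbb EF_r(\pi\Theta)$. We get $(\tau-y_r)(\tau-\mathbb E\Theta_r)\le O(\delta)$ and $|\mathbb E\Theta_r-y_r|=O(\sqrt\delta)$, so $|\tau-y_r|=O(\sqrt\delta)$. Therefore
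$$|F(y)-y|_2\le\lambda\,\mathbb E|\Theta-y|_2+|\mathbb EF(\pi\Theta)-y|_2=O(\sqrt\delta).$$
Fix $\delta$ so that this is at most $\varepsilon_1$, and take $\varepsilon\le\delta^7$.

The first party knows the payoffs of the first $n/2$ teams, and the second knows those of the rest. They can simulate $T$ rounds of uncoupled dynamics by exchanging the realized actions, which takes $O(NT)$ bits. They then compute $y$ from the empirical distribution. Since $N=n\delta^{-4}$, it follows that $T\ge2^{\Omega(N)}$. Other values of $N$ are handled by adding players with constant payoffs.

*Proof of (b).* Rubinstein [15] proved that, for some constant $\varepsilon_2>0$, finding an $\varepsilon_2$-Nash equilibrium of a polymatrix game of degree three, with two actions per player and edge payoffs in $[0,1]$, is PPAD-complete.

Given such a game, let $s_r(y)$ be the advantage of action 1 over action 0 for player $r$ at the mixed profile $y$. This is an affine function of at most three variables, with bounded coefficients. By (9), $\Gamma(s,\delta)$ is a polymatrix game of degree at most $4\delta^{-4}$. By (10),
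$$(\tau-y_r)s_r(y)\le O(\sqrt\delta)\qquad\text{for all }r\text{ and all }\tau\in[0,1].$$
For a small constant $\delta$, the profile $y$ is thus an $\varepsilon_2$-Nash equilibrium. It is computed from the players' marginals, which proves hardness.

For membership in PPAD, take the vertices of $P$ as pure actions and find an $\varepsilon$-Nash equilibrium of the resulting polymatrix game. This gives a product distribution with legal marginals. Under a product distribution, a swap $\phi$ has the same gain as the constant swap to $x\phi$. Hence every player's gap is at most $\varepsilon$. □

### 4.4 Swaps that are legal along the path

The model of [7] enforces the constraints over time, so one may wish to hold the swaps to the same standard. For $\rho\in(0,\frac12)$, let $R_T^\rho$ be the largest gain of a swap satisfying $\bar a^t\phi\in P$ for *all* $t\in[\rho T,T]$. The impossibility survives this restriction, however small $\rho$ is.

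**Proposition 1.** *Let $|A|\ge3$, and let $P\ne\Delta(A)$ have non-empty interior in $\Delta(A)$. There is a problem with two states in which every strategy that is legal after a grace period has $\limsup_T\mathbb ER_T^\rho>0$ against some fixed sequence of states.*

## 5 Conclusions and Open Problems

### 5.1 Contributions

Frequency constraints never prevent the elimination of external regret. We have shown that they prevent the elimination of internal regret unless the legal set is elementary. The same condition separates logarithmic from exponential time to equilibrium. In particular, a cap on one of three actions, imposed on each player separately, makes correlated equilibrium as hard to compute as Nash equilibrium.

### 5.2 Open Problems

**A fixed payoff function.** Theorem 1 classifies the legal sets that work for all payoffs. Which pairs $(P,f)$ admit a constrained no-internal-regret strategy?

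**The size of the unavoidable regret.** We did not optimize $\gamma$. What is its best value for three actions and one cap?

## 6 Appendix

**Proof of Lemma 1.** Constant swaps into $P$ are admissible, so they gain at most $\varepsilon$ under $U'$.

Let $\phi$ be an exchange. There is a swap $\psi$ that carries $x$ to a nearest point of $P$ and changes an action drawn from $x$ with probability at most $\varepsilon/2$. Since $x\phi=x$, the swap $\phi\psi$ is admissible, and its gain differs from that of $\phi$ by at most $\varepsilon/2$. Hence $(a,U')$ is $2\varepsilon$-stable.

Rescaling multiplies the error in (2) by $L$. The perturbation adds at most $2\kappa$. □

**Proof of Lemma 2.** Choose $c$ whose set of maximizers over $P$ is $J$. Add a constant vector so that the maximum is zero. Scale $c$ so that it is at most $-2$ at every vertex outside $J$. The convex function $c\cdot x+d(x,J)$ is then non-positive at all vertices of $P$, which gives (i). The vector $\theta$ exists because $x^0$ and $x^1$ are linearly independent.

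Let $z=x^1-x^0$. The hyperplane $z^\perp$ is contained in $\{w:w_i=w_j\}$ only if $z$ is parallel to $e_i-e_j$. We can therefore choose $w\in z^\perp$ with distinct coordinates, except possibly for one such pair $\{i,j\}$. Adding a constant vector gives (ii).

If there is no exceptional pair, scaling $w$ gives (iii). Otherwise, since $J$ lies in no edge of the simplex, some third action $k$ has $x^0_k=x^1_k>0$. For $x$ near $J$ we have $x_k\ge x_k^0/2$. The identity
$$x_kD_{ij}=x_jD_{ik}+x_iD_{kj}$$
then bounds $|D_{ij}|$ by a constant times $|D_{ik}|+|D_{kj}|$. Scaling $w$ again gives (iii). All these choices can be made over the rationals when $P$ is rational. □

**Proof of Lemma 3.** Applying Lemma 2(i) at a point of $P$ nearest to $x$ gives $Mc\cdot x\le-Md(x,J)+O(\eta)$. For $p=(1-\tau)x^0+\tau x^1$ we have $p\cdot\mathbb EU=\tau\mathbb E\zeta$. So the first inequality in (2) gives (3).

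Put $t_{ij}=(w_i-w_j)D_{ij}(\xi)$. Since $D_{ij}$ vanishes on constants, the second inequality in (2) gives $t_{ij}\ge-\eta-2\|\theta\|_\infty|D_{ij}(\zeta)|$. Consequently,
$$|t_{ij}|\le t_{ij}+2\eta+4\|\theta\|_\infty|D_{ij}(\zeta)|.$$
Sum over $i<j$. The left side is at least $I(\xi)$ by Lemma 2(iii), and $\sum_{i<j}t_{ij}=\operatorname{Cov}(w_a,\xi)$ by (1). This proves (4). □

**Proof of Lemma 4.** The interval $[lT_0,hT_0]$ contains an integer, so the initial sequence exists. After a legal history, action 1 can violate only the upper bound and action 0 only the lower bound. Both violations together would imply $(h-l)t<1$. Hence a legal action exists in every round $t>T_0$.

Put $X_t=\sum_{s\le t}(\tilde a_s-p_s)$, $X_t^*=\max_{s\le t}|X_s|$ and $Q_t=n_t-S_t$. Call a correction after $T_0$ *downward* if it replaces 1 by 0, and *upward* otherwise. At a downward correction $n_t>ht-1$, so $Q_t>-1$. At an upward correction $n_t<lt+1$, so $Q_t<1$.

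After $T_0$, the process $Q_t-X_t$ rises by one at upward corrections, falls by one at downward corrections, and is otherwise constant. Looking back to the last upward correction, or to $T_0$ if there is none, gives $Q_t\le T_0+2X_t^*$. The lower bound is symmetric. Thus
$$|Q_t-X_t|\le T_0+3X_t^*.$$

Let $t_j=T_0(1+(h-l)/2)^j$. Within $(t_j,t_{j+1}]$, the frequency $n_t/t$ varies by less than $(h-l)/2$. It exceeds $h-(h-l)/4$ at a downward correction and is below $l+(h-l)/4$ at an upward one. So all corrections in this window have the same direction, and there are at most $2T_0+6X^*_{t_{j+1}}=\mathcal O(\sqrt{t_{j+1}})$ of them. The triangle inequality in $L^q$ and a geometric sum complete the proof. □

**Proof of Lemma 5.** Fix a team and drop its index. Write $s$ for the random variable $s_r(\Theta)$. The vector (9) has the form required in Lemma 3, with
$$M=\delta^{-5},\qquad\xi=Y+\Theta,\qquad\zeta=\delta Y=\delta(\xi-\Theta).$$

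A change in one member's action moves $W$ and $\Theta$ by $O(\delta^4)$, and hence moves $U$ by $O(\delta^2)$. Before rescaling, each member's true payoff vector is therefore within $O(\delta^2)$ of $U$. By Lemma 1, Lemma 3 applies to every member with $\eta=O(\delta^2)$.

Since $|\xi|,|\zeta|=O(\delta^{-2})$, inequality (3) with $\tau=0$ gives $d(x,J)=O(\delta^3)$ for every member. Consequently,
$$\mathbb EW=O(\delta^3),\qquad\mathbb E\Theta=y+O(\delta^3),\qquad\mathbb EY=\mathbb Es+O(\delta),\qquad\mathbb E\xi=O(1).\tag{11}$$
Since $s+\Theta$ is bounded,
$$\operatorname{Cov}(W,\xi)\le O(1)\sqrt{\operatorname{Var}W}-\delta^{-2}\operatorname{Var}W\le O(\delta^2).\tag{12}$$
Together with (11), this gives $\mathbb E[\xi W]\le O(\delta^2)$.

For each member, $I(\zeta)\le\delta I(\xi)+O(\delta)$. For small $\delta$, inequality (4) therefore yields
$$\tfrac12I(\xi)\le\operatorname{Cov}(w_a,\xi)+O(\delta).$$
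Average this over the team and use (12). The average of $I(\xi)$ is $O(\delta)$, so $|\operatorname{Cov}(\Theta,\xi)|=O(\delta)$ by (1). Hence
$$\mathbb E[Y\Theta]=\mathbb EY\,\mathbb E\Theta+\operatorname{Cov}(\Theta,\xi)-\operatorname{Var}\Theta=y\,\mathbb Es-\operatorname{Var}\Theta+O(\delta).$$

Finally, average (3) over the team, drop the distance term, and divide by $\delta$. We obtain
$$(\tau-y)\,\mathbb Es+\operatorname{Var}\Theta\le O(\delta)\qquad\text{for all }\tau\in[0,1].$$
Taking $\tau=y$ and using (11) gives the first assertion of (10). Dropping the variance gives the second. □

**Proof of Proposition 1.** We first find a vertex $x^*$ of $P$, an action $i$, a sign $\sigma\in\{-1,1\}$ and a vector $v$ such that:

- $x_i^*>0$, and $x^*$ maximizes $\sigma x_i$ over $P$;
- $\sigma(v_i-v_j)>0$ for all $j\ne i$;
- $x^*$ does not maximize $v\cdot x$ over $P$.

Let $\ell_j=\min_Px_j$, and for each $i$ let $x^{(i)}$ be a vertex maximizing $x_i$. If $x^{(i)}_j>\ell_j$ for some $j\ne i$, take $x^*=x^{(i)}$, $\sigma=1$ and $v=\kappa e_i-e_j$ with a small $\kappa>0$. Otherwise $x^{(i)}=\ell+(1-\|\ell\|)e_i$ for all $i$. Then $0<\|\ell\|<1$, since $P$ is neither the simplex nor a point. Choose distinct $i,j,k$ with $\ell_i>0$, and take $x^*=x^{(j)}$, $\sigma=-1$ and $v=e_k-e_i$.

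Let $u$ have $x^*$ as its unique maximizer over $P$, and let $1/m$ be a large integer. Before rescaling, state $\alpha$ has payoff vector $m^2u$ and state $\beta$ has payoff vector $v$. Suppose that a strategy is legal after a grace period and has $\limsup_T\mathbb ER_T^\rho\le0$ against every sequence. The identity swap shows that $R_T^\rho\ge0$ for large $T$, so $R_T^\rho\to0$ in probability.

Take any finite state sequence and continue it with $\alpha$ forever. The constant swap to $x^*$ shows that $\bar a^t\to x^*$ in probability. Also $\|\bar a^{t'}-\bar a^t\|\le2(t'-t)/t'$ for $t<t'$. So it suffices to check a bounded number of times to conclude that, with probability tending to one,
$$\|\bar a^t-x^*\|\le m^2\qquad\text{for all }t\in[\rho T,(1-m)T].\tag{13}$$

Take $T$ large with $mT$ an integer, and change the last $mT$ states to $\beta$. Let $z$ and $y$ be the frequencies before and after the change. Assume (13), and suppose that $R_T^\rho\le m^2$. Legality at time $T$ gives $\sigma(y_i-z_i)\le m$.

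The exchange $\phi$ of $i$ and $j$ fixes $\bar a^T$. Hence $\bar a^t\phi$ is within $O(m)$ of $P$ throughout $[\rho T,T]$. Mix $\phi$ with a constant swap to an interior point of $P$, giving the latter weight $O(m)$. The result is legal at all these times. Since $\mathbb E\|U\|_\infty=O(m)$, the mixing changes the gain by $O(m^2)$. The gain of the mixed swap is therefore
$$-m(1-m)(v_i-v_j)(z_jy_i-z_iy_j)+O(m^2).$$

It follows that $\sigma(z_jy_i-z_iy_j)\ge-O(m)$ for every $j$. These numbers sum to $\sigma(y_i-z_i)\le m$, so each of them, and their sum, is $O(m)$ in absolute value. Since $z_i$ is bounded away from zero, $\|y-z\|=O(m)$. The constant swap to a maximizer of $v$ then gains
$$m\Big(\max_{p\in P}v\cdot p-v\cdot x^*\Big)-O(m^2)>m^2$$
for small $m$, a contradiction.

Thus $R_T^\rho>m^2$ whenever (13) holds. Every finite state sequence therefore has an extension at whose end $\mathbb ER_T^\rho\ge m^2/2$. Repeating the extension produces a sequence that contradicts our assumption on the strategy. □
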